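# The Price of Pooling in Transfer Learning: A Peer-Validated Pipeline for Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer pipelines that accept a generic learning algorithm compare their candidates on held-out primary data. To compete with the model trained on an unknown set of $K$ informative sources out of $M$, they pay a penalty of order $KL/n_0$, where $n_0$ is the primary sample size and $L=\log(4eM/K)$. We introduce a pipeline in which the sources first validate one another. We prove that, for every learner, the factor $K$ can be replaced by the number of informative sources needed to cover the primary population, at an added cost of order $L/n$ for sources of size $n$. No single source has to resemble that population, and most sources may be adversarial. We determine the minimax penalty under general heterogeneity, and under covariate shift with a known primary covariate law. If that law is unknown, our bounds differ by one logarithm. We also show that the penalty $KL/n_0$ is unavoidable when the adversary can read the informative data.

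## 1 Introduction

A small hospital may have a few dozen records of its own and access to those of many other hospitals. Each of the others sees only part of the patient population, and some record their outcomes incorrectly. A suitable group of them, once pooled, could train an excellent model. The group is unknown, however, and pooling the wrong one causes negative transfer.

Wang, Wu and Ye (2023) proposed ART as a safeguard that works with any learning algorithm. It stacks each of $M$ auxiliary data sets with half of the primary data, fits a model to each stack, and mixes the models using the other half. The penalty is of order $(\log M)/n_0$. Each candidate sees only one source, so the guarantee gains nothing from there being many useful sources. Running ART over all subsets repairs this, but the penalty for a subset of size $K$ becomes $KL/n_0$, which is vacuous once $K\ge n_0$.

This obstacle recurs in the literature. Li, Cai and Li (2022) note that aggregating all subsets costs $M/n_0$. They, and Tian and Feng (2023), instead impose conditions under which informative sources can be detected in sparse models. Mansour et al. (2021) obtain a penalty of order $\sqrt{M/n_0}$, up to logarithms, for bounded losses, and show that it is necessary in the worst case. Chakraborty and Maity (2026) study the cost of adaptation in parametric estimation. Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) prove that adaptation cannot always be free. Work on untrusted data (Charikar et al., 2017; Konstantinov et al., 2020; Jain and Orlitsky, 2020; Das et al., 2023) relies on the structure or complexity of a model class, and on reliable data drawn from the primary law or from laws close to it.

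In this work we determine the price of not knowing which sources to pool when the learner is arbitrary. Our pipeline, Peer-validated ART (PART), satisfies an oracle inequality that involves no property of the learner except its risk and requires no separation between sources. When each source has $n$ observations and the informative pool has the primary law, the optimal penalties are as follows, each capped at $\min\{1,KL/n_0\}$.

| Informative sources | Optimal penalty |
|---|---|
| Covariate shift, with overlap index $\kappa\in[1,K]$ | $L/n+\kappa L/n_0$ |
| Any heterogeneity, with mean $\chi^2$-divergence $\tau^2$ | $L/n+L/n_0+\tau\sqrt{L/n_0}$ |
| Exact copies of the primary law, visible to the adversary | $KL/n_0$ |

The first row assumes that the primary covariate law is known. Otherwise our upper bound has an extra factor $\log n_0$ in its second term.

To see the gain, let $K\asymp M$ and $n\asymp n_0$, let $\kappa$ be bounded, and suppose the learner has risk $N^{-\alpha}$ from $N$ pooled observations, with $\alpha<1$. ART guarantees $n^{-\alpha}$. ART over all subsets guarantees at best $n^{-2\alpha/(1+\alpha)}$, however many sources there are. PART attains $(Mn)^{-\alpha}+(\log n)/n$.

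Several ingredients are borrowed. The last step of PART is the progressive mixture used in ART (Yang, 2001; Juditsky et al., 2008; Audibert, 2009). Treating each subset of sources as a specialist (Freund et al., 1997) is an idea of Koolen et al. (2012) and Christiano (2016), whose online bounds control the loss on each source's own data. An error floor of order $L/n$ also appears in the decoding of direct product codes (Impagliazzo et al., 2010). The new device is a weight update that produces one predictor for every small *panel* of sources. It carries the accuracy of a large pool to a population that no single source represents.

Section 2 describes the method, Section 3 states the upper and lower bounds, and Section 4 concludes. All proofs are in the appendix.

## 2 Methodology

We observe primary data $T^{(0)}$ and auxiliary data $T^{(1)},\dots,T^{(M)}$, of sizes $n_m\ge2$. Each set is split into a training part and a test part of size $v_m\ge 1$, by default $v_m=\lfloor n_m/2\rfloor$.

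For $S\subseteq[M]$, let $\hat g_S$ be the output of a learner $\mathcal A$ on the training parts indexed by $S\cup\{0\}$, clipped to $[0,1]$. The learner may stack these data or use them in any other way. Put
$$\pi_S=2^{-|S|-1}\binom M{|S|}^{-1},\qquad V_S=\sum_{m\in S}v_m,\qquad V=V_{[M]}.$$
For nonempty $S$, let $q_S(m)=(v_m/V_S)\mathbf 1\{m\in S\}$. A *panel* is a sequence $I=(m_1,\dots,m_k)\in[M]^k$, and we write $q_S(I)=\prod_jq_S(m_j)$. A learning rate $\lambda>0$ is fixed throughout.

**Algorithm 1: Peer validation.**
*Input:* a panel size $k$, functions $f_S$ with values in $[0,1]$ for all $S\neq\emptyset$, and the auxiliary test parts.

1. Set $w_1(S)=\pi_S$ and $N=\lceil V/2\rceil$. Repeat steps 2–4 for $t=1,\dots,N$.
2. For every $I\in[M]^k$, define a probability distribution on subsets and its mean prediction by
$$\nu_t(S\mid I)\propto w_t(S)\,V_S\,q_S(I),\qquad p_{t,I}=\sum_S\nu_t(S\mid I)f_S .$$
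3. Draw a source $m\sim q_{[M]}$. If its test part is used up, keep all weights and skip step 4. Otherwise take its next test observation $(x,y)$, and set
$$\ell_t(f)=(y-f(x))^2,\qquad Z_t(I)=\sum_S\nu_t(S\mid I)e^{-\lambda\ell_t(f_S)}.$$
4. Keep the weight of every $S\not\ni m$. For $S\ni m$, set
$$w_{t+1}(S)=w_t(S)\sum_{J\in S^{k-1}}q_S(J)\,\frac{e^{-\lambda\ell_t(f_S)}}{Z_t(m,J)}.\tag{1}$$

*Output:* $\bar g_I=N^{-1}\sum_tp_{t,I}$ for every $I\in[M]^k$.

The *ART step*, applied to functions $f_j$ with prior weights $\Pi_j$, uses the primary test observations $(x_s,y_s)$ and returns
$$\frac1{v_0}\sum_{t=1}^{v_0}\sum_j\omega_t(j)f_j,\qquad \omega_t(j)\propto\Pi_j\exp\Big\{-\lambda\sum_{s<t}(y_s-f_j(x_s))^2\Big\}.$$

**Algorithm 2: PART.**

1. Fit $\hat g_S$ for every $S\subseteq[M]$.
2. For each $k=1,\dots,v_0$, run Algorithm 1 with $f_S=\hat g_S$.
3. Apply the ART step to all the functions $\hat g_S$, with prior weights $\pi_S/2$, together with all the functions $\bar g_I$, with prior weights $2^{-k-1}q_{[M]}(I)$ for $I\in[M]^k$. Call the result $\tilde g$.

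**Remark 1.** Update (1) conserves total weight, and a source outside a set $G$ cannot change the weight of $G$. If $|G|=K$, the log-weight of $G$ can therefore rise by at most $KL$. This cost is spread over the test data of all $K$ sources. The primary data then only have to find a panel inside $G$, which costs $kL$.

**Remark 2.** PART fits $2^M$ models. If $K$ is known, the candidates with $|S|\notin\{0,K\}$ may be replaced by constants, leaving about $\binom MK\le e^{KL}$ fits. Proposition 1 shows that exponentially many fits are necessary for a generic learner.

When the primary covariate law $\mu_0$ is known, the panels can be used as weak learners in the manner of boosting (Friedman, 2001). Write $\|\cdot\|_0$ for the $L_2(\mu_0)$ norm, and suppose $v_1=\dots=v_M=v$.

**Algorithm 3: PART-Boost.** Let $\beta_j=\frac1{32}(\frac{31}{32})^j$ and start from $f^\circ=0$. Go through the integers $j\ge0$ with $\beta_j\min\{v,v_0\}\ge1$ in decreasing order. For each of them:

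1. Take $v'=\lfloor\beta_jv\rfloor$ unused test observations from each source and $v_0'=\lfloor\beta_jv_0\rfloor$ from the primary data.
2. Let $r_i=2^i/\sqrt{v_0'}$ for $i=0,1,\dots$, stopping at the first $r_i\ge1$. For each $i$ and each $k\le v_0'$, run Algorithm 1 on the new observations with
$$f_S=f^\circ+\min\{1,\ r_i/\|\hat g_S-f^\circ\|_0\}\,(\hat g_S-f^\circ).$$
Call its outputs $\bar g_I^{\,i}$.
3. Using the new primary observations, apply the ART step to the functions $f^\circ+(\bar g^{\,i}_I-f^\circ)/8$, with prior weights $2^{-i-k-1}q_{[M]}(I)$. Replace $f^\circ$ by the result.

*Output:* the final $f^\circ$, denoted by $\tilde g^{\rm B}$.

## 3 Theory

When $T^{(m)}$ is an i.i.d. sample, let $P_m$ be its law, $\mu_m$ its covariate law and $g_m$ its regression function. The aim is to estimate $g=g_0$. We write $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm.

For a nonempty $G\subseteq[M]$ with $|G|=K$, put
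$$P_G=\sum_mq_G(m)P_m,\qquad \bar v=V_G/K,\qquad L=\log\big(4e\max\{M/K,\ V/V_G\}\big).$$
Let $\mu_G$ be the covariate law of $P_G$. Our benchmark is
$$R_G=E\|\hat g_G-g\|^2_{\mu_G},$$
the risk of the oracle that is told to pool $G$. It is the oracle's primary risk when $\mu_G=\mu_0$.

### 3.1 PART for arbitrary sources

**Assumption 1.** For $m\in G\cup\{0\}$, the sample $T^{(m)}$ is i.i.d. and $0\le g_m\le1$. Moreover $\lambda\le1/(4+2\sigma^2)$, and
$$E\big[e^{t(Y-g_m(X))}\mid X\big]\le e^{\sigma^2t^2/2}\quad\text{for }|t|\le2\lambda .$$

This holds for uniformly sub-exponential noise when $\lambda$ is small enough. For binary classification it holds with $\sigma^2=1/4$ and $\lambda=2/9$.

**Assumption 2.** The test parts indexed by $G\cup\{0\}$ are mutually independent, and jointly independent of all the remaining data.

We call $G$ *regular* if both assumptions hold. Sources outside $G$ may be produced by an adversary who knows $g$, $G$, the learner and all training parts. If all the data sets are independent samples satisfying Assumption 1, then every subset is regular.

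For a panel $I=(m_1,\dots,m_k)$, let $P_I=k^{-1}\sum_jP_{m_j}$, with covariate law $\mu_I$ and regression function $g_I$. For $\Gamma\ge1$, define the *panel defect*
$$D_k=E_I\Big[\Gamma\|g_I-g\|^2_{\mu_I}+\int\big(\sqrt{d\mu_0}-\sqrt{\Gamma\,d\mu_I}\big)_+^2\Big],$$
where the entries of $I$ are i.i.d. from $q_G$. The first term is the bias of a random panel. The second measures the part of the primary population that it fails to cover.

**Theorem 1.** *Let $\mathcal A$ be any learner.*

*(i) If the empty set is regular, then for every $S\subseteq[M]$, with $0\log\infty=0$,*
$$E\|\tilde g-g\|_0^2\le E\|\hat g_S-g\|_0^2+\frac{|S|\log(2eM/|S|)+\log4}{\lambda v_0}.$$

*(ii) For every nonempty regular $G$, every integer $k\ge1$ and every $\Gamma\ge1$,*
$$E\|\tilde g-g\|_0^2\le\Bigg(\sqrt{\Gamma\Big(R_G+\frac{3L}{\lambda\bar v}\Big)}+\sqrt{5D_k}\Bigg)^2+\frac{kL}{\lambda v_0}.\tag{2}$$

Part (i) retains the guarantees of ART. With $S=\emptyset$ it bounds negative transfer by $(\log4)/(\lambda v_0)$, whatever the value of $M$. In part (ii), the oracle learns from all $K$ sources while the primary data pay for only $k$. PART is not told $G$, $k$ or $\Gamma$.

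If $P_m=P_0$ throughout $G$, the choice $k=\Gamma=1$ gives leading constant one:
$$E\|\tilde g-g\|_0^2\le R_G+\frac{3L}{\lambda\bar v}+\frac L{\lambda v_0}.$$

### 3.2 PART under covariate shift

**Assumption 3.** We have $g_m=g$ for $m\in G$, $\mu_0\le\Gamma_0\mu_G$, and
$$\sum_mq_G(m)\Big(\frac{d\mu_m}{d\mu_G}\Big)^2\le\kappa\qquad\mu_G\text{-almost everywhere}.$$

With equal sample sizes, the *overlap index* $\kappa$ runs from $1$, for identical covariate laws, to $K$, for disjoint supports. For example, suppose the sources are uniform on regions of equal volume, and each point lies in one tenth of the regions. Then $\kappa=10$, although every source misses nine tenths of the population.

**Theorem 2.** *Let $G$ be regular and satisfy Assumption 3.*

*(i) For every $\eta>0$ there is a constant $C=C(\eta,\lambda)$ such that*
$$E\|\tilde g-g\|_0^2\le(1+\eta)\Gamma_0R_G+C\Big(\frac{\Gamma_0L}{\bar v}+\frac{\kappa L\log(ev_0)}{v_0}\Big).$$

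*(ii) If $\mu_0$ is known and $v_1=\dots=v_M=v$, there is a constant $C=C(\lambda)$ such that*
$$E\|\tilde g^{\rm B}-g\|_0^2\le C\Big(\Gamma_0R_G+\frac{\Gamma_0L}{v}+\frac{\kappa L}{v_0}\Big).$$

Neither procedure knows $\kappa$ or estimates a density ratio.

### 3.3 PART under general heterogeneity

We now allow the sources to differ in their responses as well as their covariates. Define
$$\tau_G^2=\sum_mq_G(m)\,\chi^2(P_m\|P_0).$$

**Theorem 3.** *Let $G$ be nonempty and regular. For every $\eta>0$ there is a constant $C=C(\eta,\lambda,\sigma)$ such that*
$$E\|\tilde g-g\|_0^2\le(1+\eta)R_G+C\Big(\chi^2(P_G\|P_0)+\frac L{\bar v}+\frac L{v_0}+\tau_G\sqrt{\frac L{v_0}}\Big).$$

Only the discrepancy of the whole pool remains as a bias. The discrepancies of individual sources may be large, and their effect vanishes as $v_0$ grows.

### 3.4 Optimality

In this subsection the labels are binary, every source has size $n$, and the splits are the default ones. Consider two classes of problems, each having a regular set $G$ of size $K$ with $P_G=P_0$. In $\mathcal P_{\rm cov}(\kappa)$, where $1\le\kappa\le K$, Assumption 3 holds with $\Gamma_0=1$. In $\mathcal P_{\rm het}(\tau)$ we have $\tau_G\le\tau$. Put
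$$\psi_{\rm cov}=\min\Big\{1,\ \frac Ln+\frac{\kappa L}{n_0}\Big\},\qquad
\psi_{\rm het}=\min\Big\{1,\ \frac{KL}{n_0},\ \frac Ln+\frac L{n_0}+\tau\sqrt{\frac L{n_0}}\Big\}.$$
Theorems 1–3 give risk $O(R_G+\psi)$ on each class, for every learner, where $\psi$ is the corresponding rate. For the first class this uses knowledge of $\mu_0$.

**Theorem 4.** *There is an absolute constant $c>0$, and for each $\eta>0$ a constant $C_\eta$, with the following property. Let $K\ge C_\eta$, $M\ge4K$ and $Kn\ge C_\eta n_0$. For either class, there are a learner and a family of problems in the class, with a common $\mu_0$, such that:*

- *$R_G\le\eta\psi$ on every problem in the family;*
- *every estimator has risk at least $c\psi$ on some problem in the family.*

Thus no fixed multiple of the oracle risk can compensate for a penalty of smaller order. The condition $Kn\ge C_\eta n_0$ says that the informative pool is substantially larger than the primary sample. The hard learner is an empirical risk minimizer over a finite class. Particular learners may admit smaller penalties.

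The next result shows that Assumption 2 cannot be dropped.

**Theorem 5.** *Suppose the sources in $G$ are independent samples from $P_0$, and the primary data are independent of all auxiliary data. Allow the sources outside $G$ to be generated after all the data in $G$ have been read. If $K\ge C_\eta$, $M\ge100K$ and $Kn\ge C_\eta n_0$, then the conclusion of Theorem 4 holds with $\psi=\min\{1,KL/n_0\}$.*

By Theorem 1(i), PART attains this rate too. Lechner et al. (2025) separate adaptive from oblivious adversaries in distribution learning. The equivalence proved by Blanc et al. (2022) allows the sample size to increase, so it does not conflict with Theorem 5.

Finally, the number of fits cannot be made polynomial.

**Proposition 1.** *Let $K\ge12$, $M\ge4K$ and $n_0\le Kn/4$. Put $p=2K/M$ and $\gamma=p+(1-p)2^{-n}$. Suppose a procedure accesses $\mathcal A$ only through at most $\gamma^{-K/4}/16$ calls, on data sets of its choice. For every $\eta>0$, there are a learner and a problem with a regular set $G$ of $K$ sources drawn from $P_0$, for which $R_G\le\eta$ but the procedure has risk at least $1/8$.*

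Since $\log(1/\gamma)\asymp\min\{n,L\}$, the count in Remark 2 has the optimal exponent, up to a constant, whenever $n\ge L$.

## 4 Conclusion

For an arbitrary learner, the primary data need only pay for enough sources to cover the primary population. The sources themselves can pay for the rest of the search. The resulting penalties are minimax optimal under general heterogeneity, and under covariate shift when $\mu_0$ is known.

Two questions remain open. We do not know whether the logarithm in Theorem 2(i) can be removed when $\mu_0$ is unknown. It would also be useful to identify learners whose structure allows the same guarantees with few fits.

## Appendix A Technical Proofs

### A.1 Three lemmas

The first two lemmas are standard (Juditsky et al., 2008; Audibert, 2009). We prove them to fix the constants.

**Lemma 1.** *Let $(X,Y)\sim P_m$ satisfy Assumption 1. Let $\nu$ be a finitely supported distribution on $[0,1]$-valued functions, with mean $p$. Then*
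$$E\Big[-\log\sum_f\nu(f)e^{-\lambda(Y-f(X))^2}\Big]\ge\lambda E(Y-p(X))^2 .$$

*Proof.* Put $\Delta=f(X)-p(X)$, $\xi=Y-g_m(X)$ and $u=2\lambda\Delta\,(g_m(X)-p(X))$. Then
$$\lambda\{(Y-p(X))^2-(Y-f(X))^2\}=u+2\lambda\Delta\xi-\lambda\Delta^2.$$
Given $X$, the exponential of this quantity has expectation at most
$$e^{u-\lambda\Delta^2(1-2\sigma^2\lambda)}\le e^{u-4\lambda^2\Delta^2}\le e^{u-u^2}\le1+u,$$
where the last step uses $|u|\le1/2$. The $\nu$-average of $u$ is zero. Averaging over $f$ and applying Jensen's inequality to the logarithm proves the claim. ∎

**Lemma 2.** *Fix $[0,1]$-valued functions $f_j$, independently of the primary test part, and prior weights of total mass at most one. For every distribution $Q$ on the indices, the ART step has risk at most*
$$\sum_jQ_j\|f_j-g\|_0^2+\frac1{\lambda v_0}\sum_jQ_j\log\frac{Q_j}{\Pi_j}.$$

*Proof.* Normalizing $\Pi$ leaves the output unchanged and can only decrease the bound, so assume $\sum_j\Pi_j=1$. Let $\ell_t$ be the loss on the $t$th primary test observation. Telescoping and Jensen's inequality give
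$$\sum_t-\log\sum_j\omega_t(j)e^{-\lambda\ell_t(f_j)}=-\log\sum_j\Pi_je^{-\lambda\sum_t\ell_t(f_j)}\le\lambda\sum_{j,t}Q_j\ell_t(f_j)+\sum_jQ_j\log\frac{Q_j}{\Pi_j}.$$
Take expectations and apply Lemma 1 conditionally to each term on the left. Then subtract the expected loss of $g$ and use convexity of $\|\cdot-g\|_0^2$. ∎

The next lemma is the main step.

**Lemma 3.** *Let $G$ be nonempty and regular. Fix the functions $f_S$ and the data outside $G$, independently of the test observations from $G$ supplied to Algorithm 1. Let $I$ have $k$ i.i.d. entries from $q_G$, independent of everything else. Then*
$$E\|\bar g_I-g_I\|^2_{\mu_I}\le E\|f_G-g_I\|^2_{\mu_I}+\frac{3L}{\lambda\bar v}.$$

*Proof.* **Conservation of weight.** Suppose round $t$ uses an observation from source $m$. Since $V_Sq_S(m,J)=v_mq_S(J)\mathbf 1\{m\in S\}$, we have
$$Z_t(m,J)=\frac{\sum_{S\ni m}w_t(S)q_S(J)e^{-\lambda\ell_t(f_S)}}{\sum_{S\ni m}w_t(S)q_S(J)}.$$
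Summing (1) over $S\ni m$ and exchanging the sums gives
$$\sum_{S\ni m}w_{t+1}(S)=\sum_{J\in[M]^{k-1}}\ \sum_{S\ni m}w_t(S)q_S(J)=\sum_{S\ni m}w_t(S).$$
This holds for every value of the observation, including adversarial ones. Hence $w_{N+1}(G)\le1$, and
$$\log\frac{w_{N+1}(G)}{w_1(G)}\le\log\frac1{\pi_G}\le K\log\frac{4eM}K\le KL.\tag{3}$$

**Growth of the weight of $G$.** Put $\rho_m(f)=\|f-g_m\|^2_{\mu_m}\in[0,1]$ and $\rho_I=k^{-1}\sum_j\rho_{m_j}$. Let $\mathcal F_t$ be the history before round $t$. Let $a_{t,m}$ indicate that source $m$ still has an unused test observation at that time.

If $m\in G$ is drawn and $a_{t,m}=1$, the new observation has conditional law $P_m$. By (1) and Jensen's inequality,
$$\log\frac{w_{t+1}(G)}{w_t(G)}\ge\sum_Jq_G(J)\big\{-\lambda\ell_t(f_G)-\log Z_t(m,J)\big\}.$$
In all other cases the weight of $G$ is unchanged. Lemma 1 therefore yields
$$E\Big[\log\frac{w_{t+1}(G)}{w_t(G)}\,\Big|\,\mathcal F_t\Big]\ge\frac{\lambda V_G}V\sum_{m,J}q_G(m,J)\,a_{t,m}\big\{\rho_m(p_{t,(m,J)})-\rho_m(f_G)\big\}.$$
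The difference in braces is at most one. Also, $p_{t,I}$ and $q_G(I)$ are invariant under permutations of $I$, so we may replace $\rho_{m_1}$ by $\rho_I$ when averaging over $I$. The right side is thus at least
$$\frac{\lambda V_G}V\Big(E_I\big[\rho_I(p_{t,I})-\rho_I(f_G)\big]-\sum_mq_G(m)(1-a_{t,m})\Big).\tag{4}$$

**Exhausted sources.** The number of draws of source $m$ before round $t\le N$ is binomial, with mean and variance at most $v_m/2$. Chebyshev's inequality gives $P(a_{t,m}=0)\le2/v_m$. The last sum in (4) therefore has expectation at most $2K/V_G$.

Sum (4) over $t$, use (3) and $N\ge V/2$, and apply convexity. This gives
$$E\big[\rho_I(\bar g_I)-\rho_I(f_G)\big]\le\frac{2KL}{\lambda V_G}+\frac{2K}{V_G}\le\frac{3L}{\lambda\bar v}.$$
Finally, $\rho_I(f)-\|f-g_I\|^2_{\mu_I}$ does not depend on $f$. ∎

### A.2 Proof of Theorem 1

Part (i) is Lemma 2 with $Q$ concentrated on $\hat g_S$.

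For (ii), assume $k\le v_0$, since otherwise the bound exceeds one. Put $\delta=3L/(\lambda\bar v)$ and $B=E_I\|g_I-g\|^2_{\mu_I}$, and write $D_k=\Gamma B+H$.

We apply Lemma 3 conditionally on the candidates and the data outside $G$. Since $E_I\mu_I=\mu_G$, Minkowski's inequality gives
$$\big(E\|\bar g_I-g\|^2_{\mu_I}\big)^{1/2}\le\sqrt{(\sqrt{R_G}+\sqrt B)^2+\delta}+\sqrt B\le\sqrt{R_G+\delta}+2\sqrt B .$$
For any function with $|h|\le1$,
$$\|h\|_0\le\sqrt\Gamma\,\|h\|_{\mu_I}+\Big(\int\big(\sqrt{d\mu_0}-\sqrt{\Gamma d\mu_I}\big)_+^2\Big)^{1/2}.$$
Combining these bounds and using the Cauchy–Schwarz inequality,
$$\big(E\|\bar g_I-g\|_0^2\big)^{1/2}\le\sqrt{\Gamma(R_G+\delta)}+2\sqrt{\Gamma B}+\sqrt H\le\sqrt{\Gamma(R_G+\delta)}+\sqrt{5D_k}.$$
Now apply Lemma 2 with $Q(I)=q_G(I)$ on panels of size $k$. Its entropy term is $(k+1)\log2+k\log(V/V_G)\le kL$, which proves (2). ∎

### A.3 Proof of Theorem 2

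Let $\varphi_I=d\mu_I/d\mu_G$. For almost every $x$, the value $\varphi_I(x)$ is an average of $k$ independent nonnegative variables with mean one and second moment at most $\kappa$. Chernoff's method, with $e^{-z}\le1-z+z^2/2$ for $z\ge0$, gives
$$P_I\big(\varphi_I(x)\le1-s\big)\le e^{-ks^2/(2\kappa)},\tag{5}$$
where $P_I(\cdot)$ here denotes probability over the random panel.

**Part (i).** It suffices to treat $\eta\le1$. Take $\Gamma=(1+\eta)\Gamma_0$. The bias term in $D_k$ is zero. The integrand in its second term vanishes where $\varphi_I\ge1/(1+\eta)$, and is at most $d\mu_0$ elsewhere.

By (5), $D_k\le e^{-k\eta^2/(8\kappa)}$. This is at most $1/v_0$ for $k=\lceil8\kappa\eta^{-2}\log(ev_0)\rceil$. Insert this in (2), use $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$, and rescale $\eta$.

**Part (ii).** Consider one iteration of Algorithm 3. Condition on the fitted candidates, the data outside $G$ and all earlier iterations. Put
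$$e=g-f^\circ,\qquad\epsilon=\|e\|_0,\qquad a^2=\Gamma_0\Big(\|\hat g_G-g\|^2_{\mu_G}+\frac{3L}{\lambda v'}\Big)+\frac1{v_0'}.$$
Let $r=r_i$ be the smallest radius that is at least $\|\hat g_G-f^\circ\|_0$. Then $r\le2(\epsilon+a)$, and $f_G=\hat g_G$ at this radius. By convexity, $h_I=\bar g_I^{\,i}-f^\circ$ satisfies $\|h_I\|_0\le r$.

Take $k=\lceil45\kappa\rceil$, and suppose for now that $k\le v_0'$. Let $U=\{\varphi_I<1/2\}$. Outside $U$ we have $\mu_0\le2\Gamma_0\mu_I$. Thus (5) and Lemma 3 give, respectively,
$$E\|e\mathbf 1_U\|_0^2\le\epsilon^2/256,\qquad E\|(h_I-e)\mathbf 1_{U^c}\|_0^2\le2a^2.$$
Splitting $\langle h_I-e,e\rangle_0$ over $U^c$ and $U$, we obtain
$$E\langle h_I,e\rangle_0\ge\epsilon^2-\sqrt2\,a\epsilon-\frac{(r+\epsilon)\epsilon}{16}\ge\frac{13}{16}\epsilon^2-2a\epsilon .$$
Consequently,
$$E\|e-h_I/8\|_0^2\le\frac{55}{64}\epsilon^2+\frac58a\epsilon+\frac{a^2}{16}\le\frac78\epsilon^2+7a^2 .$$

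Apply Lemma 2 with this $i$ and with $Q(I)=q_G(I)$. The entropy term is at most $kL+i\log2$, and
$$\frac{i\log2}{\lambda v_0'}\le\frac r{\lambda\sqrt{v_0'}}\le\frac{2(\epsilon+a)a}\lambda\le\frac{\epsilon^2}{16}+Ca^2.$$
The updated function therefore has conditional risk at most
$$\frac{15}{16}\epsilon^2+Ca^2+\frac{kL}{\lambda v_0'}.$$
This bound is trivially true when $k>v_0'$.

Now iterate. The additive error from iteration $j$ is multiplied by $(15/16)^j$, while $v'\ge\beta_jv/2$ and $v_0'\ge\beta_jv_0/2$. The series $\sum_j(15/16)^j/\beta_j$ converges. If there are $j_*$ iterations, the initial error contributes at most
$$(15/16)^{j_*}\le32\beta_{j_*}<32/\min\{v,v_0\}.$$
Since $\sum_j\beta_j=1$, there are enough test observations for all iterations. ∎

### A.4 Proof of Theorem 3

Assume $\tau_G<\infty$ and take $\Gamma=1$. Let $s=dP_I/dP_0$, and put
$$\varphi(x)=E_{P_0}[s\mid X=x]=\frac{d\mu_I}{d\mu_0}(x),\qquad z(x)=E_{P_0}[(s-1)^2\mid X=x].$$
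Then $(1-\sqrt\varphi)_+^2\le(1-\varphi)^2\le z$. Also,
$$\varphi\,(g_I-g)=E_{P_0}[(s-1)(Y-g(X))\mid X],$$
so $\varphi^2(g_I-g)^2\le\sigma^2z$.

Where $\varphi\ge1/2$, this gives $\varphi(g_I-g)^2\le2\sigma^2z$. Where $\varphi<1/2$, we have $\varphi(g_I-g)^2\le1/2\le2z$. Integrating over $\mu_0$,
$$D_k\le(3+2\sigma^2)\,E_I\chi^2(P_I\|P_0)\le(3+2\sigma^2)\Big(\chi^2(P_G\|P_0)+\frac{\tau_G^2}k\Big).$$
The last step is the variance formula for an i.i.d. average in $L_2(P_0)$, as in Maurey's empirical method. Take $k=1+\lfloor\tau_G\sqrt{v_0/L}\rfloor$ in (2). ∎

### A.5 Proof of Theorem 4

The constructions use linear functions over $\mathbb F_2$, whose values are read as labels in $\{0,1\}$. Each covariate law puts mass $1-\varepsilon$ on a point $*$ with label zero. Other points are called *active*. We may assume that estimators take values in $[0,1]$ and vanish at $*$. The learner returns a member of the stated class that is consistent with its input, or zero if there is none.

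We use the following observation twice.

**Fact.** *Let $\theta$ be uniform on $\mathbb F_2^d$. Suppose we observe information independent of $\theta$, including vectors $u_1,\dots,u_W$ with $EW\le d/2$, and also the values $\langle\theta,u_i\rangle$. Then any prediction of $\langle\theta,u\rangle$ at a fresh uniform $u$ has mean squared error at least $1/16$.*

Indeed, $W<d$ with probability at least $1/2$. In that case, $u$ lies outside the span of the $u_i$ with probability at least $1/2$. Its label is then a fair bit given the observations.

**First construction: the primary term.** Given an integer $k_0\in[1,K]$, put
$$d=\min\{\lfloor\log_2(M/K)\rfloor,\ 4n_0\},\qquad k=\min\{k_0,\lfloor4n_0/d\rfloor\},\qquad\varepsilon=\frac{kd}{4n_0}.$$
Then $\varepsilon\le1$ and $\varepsilon\asymp\min\{1,k_0L/n_0\}$. Write $K=K_1+\dots+K_k$ with nearly equal integer parts, so that $1/(2k-1)\le K_j/K\le2/k$.

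The active points are the pairs $(j,u)\in[k]\times\mathbb F_2^d$. The primary law spreads mass $\varepsilon K_j/K$ uniformly over domain $j$, with labels $g(j,u)=\langle\theta_j,u\rangle$.

For every $j$ and every $a\in\mathbb F_2^d$, create $K_j$ independent sources. Each spreads mass $\varepsilon$ uniformly over domain $j$ and uses labels $\langle a,u\rangle$. This uses $K2^d\le M$ sources, and the rest emit only $*$. The auxiliary data do not depend on $\theta$.

Let $G$ consist of the sources with $a=\theta_j$. Then $P_G=P_0$, the overlap index is at most $2k-1$, and
$$\tau_G^2=\varepsilon(k-1)\le(k_0-1)^2L/n_0 .$$

Draw the $\theta_j$ independently and uniformly. The expected number of primary observations in each domain is at most $2n_0\varepsilon/k=d/2$. By the Fact, every estimator has average risk at least $\varepsilon/16$.

The sources in $G$ assigned to domain $j$ supply at least $Kn/(4k)$ training observations. Each refutes a given wrong coefficient vector with probability $\varepsilon/2$. Hence
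$$R_G\le\varepsilon\,2^de^{-Kn\varepsilon/(8k)}=\varepsilon\big(2e^{-Kn/(32n_0)}\big)^d.$$
This is an arbitrarily small multiple of $\varepsilon$ when $Kn/n_0$ is large.

For $\mathcal P_{\rm cov}(\kappa)$, take $k_0=\lfloor(\kappa+1)/2\rfloor$. For $\mathcal P_{\rm het}(\tau)$, take $k_0=\min\{K,\,1+\lfloor\tau\sqrt{n_0/L}\rfloor\}$. The problems then belong to the required classes.

**Second construction: the source term.** Put
$$b=\Big\lfloor\log_2\frac M{2K}\Big\rfloor\ge1,\qquad\varepsilon=\min\Big\{1,\frac b{64n}\Big\},\qquad d=\Big\lceil\frac{Kn\varepsilon}4\Big\rceil.$$
Then $\varepsilon\asymp\min\{1,L/n\}$ and $2K\le M2^{-b}<4K$. Active points are uniform on $\mathbb F_2^d$, and $g(u)=\langle\theta,u\rangle$ with $\theta$ uniform.

Generate the sources independently as follows. Draw $n$ covariates from $\mu_0$, and let $A$ be the number of active ones.

- If $A\le b$, give them independent fair labels. If all these labels are correct, *mark* the source with probability $2^{A-b}$.
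- If $A>b$, mark the source with probability $2^{-b}$. Give correct labels if it is marked and independent fair labels otherwise.

Given $\theta$ and the covariates, a source is marked with probability $2^{-b}$, and a marked source has correct labels. Thus, given $\theta$ and the set of marks, the sources are independent and the marked ones are i.i.d. samples from $P_0$.

By Chernoff's bound, there are fewer than $K$ marks with probability at most $e^{-K/4}\le1/32$. Otherwise let $G$ be the first $K$ marked sources. The resulting problem lies in both classes.

The observed data depend on $\theta$ only through the primary labels and the labels of marked sources with $A>b$. We have
$$E[A\mathbf 1\{A>b\}]\le E[A(A-1)]/b\le(n\varepsilon)^2/b .$$
When $n_0\le Kn/16$, the expected number of such active labels is therefore at most
$$n_0\varepsilon+4K(n\varepsilon)^2/b\le Kn\varepsilon/8\le d/2 .$$
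The Fact gives average risk at least $\varepsilon/16$. Configurations with fewer than $K$ marks contribute at most $\varepsilon/32$. Some remaining problem thus has risk at least $\varepsilon/32$.

For the oracle,
$$R_G\le\varepsilon2^de^{-Kn\varepsilon/4}\le2\varepsilon(2/e)^{Kn\varepsilon/4}.$$
Since $n\varepsilon\ge1/64$, this is an arbitrarily small multiple of $\varepsilon$ when $K$ is large.

Finally, $n_0\le Kn$ implies $L/n\le KL/n_0$. For either class, the larger of the two values of $\varepsilon$ is therefore of order $\psi$. Use the corresponding construction. ∎

### A.6 Proof of Theorem 5

**A packing of source sets.** Form $K$ disjoint blocks of $B=\lfloor M/K\rfloor\ge100$ sources, and consider the sets containing one source from each block. Put $a=\lceil K/16\rceil$. The fraction of these sets that meet a given one in at least $a$ sources is at most
$$\binom KaB^{-a}\le(16e/B)^{K/16}.$$
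Greedy selection gives at least $(B/(16e))^{K/16}$ sets whose pairwise intersections have size less than $K/16$.

For large $K$, retain $G_1,\dots,G_W$, where $4\le W\le e^{2n_0}$ and $\log W\asymp\min\{KL,n_0\}$. Put
$$\varepsilon=\frac{\log W}{2n_0}\asymp\psi,\qquad\zeta=\frac{Kn\varepsilon}{16}=\frac{Kn}{32n_0}\log W,\qquad d=\Big\lceil\frac{2\zeta}{\log2}\Big\rceil.$$

**The learning problem.** With the conventions of Section A.5, let the active points $(u,s)$ be uniform on $\mathbb F_2^d\times\mathbb F_2^W$. The class consists of the functions
$$g_{j,\theta}(u,s)=s_j+\langle\theta,u\rangle .$$
In problem $(j,\theta)$, the truth is $g_{j,\theta}$ and the informative set is $G_j$. Distinct members of the class are at squared distance $\varepsilon/2$. Hence
$$R_G\le\varepsilon W2^de^{-4\zeta}\le2\varepsilon We^{-2\zeta},$$
which is an arbitrarily small multiple of $\varepsilon$ when $Kn/n_0$ is large.

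**The adversary.** Define a reference law $\mathbb Q$ that does not depend on $j$. Draw $\theta_1,\dots,\theta_W$ independently and uniformly. Each auxiliary observation is independently active with probability $\varepsilon$, in which case $u$ is uniform and $y$ is a fair bit. Set $s_i=y+\langle\theta_i,u\rangle$ if the source belongs to $G_i$. Otherwise let $s_i$ be an independent fair bit.

Let $\mathcal E_j$ be the event that, for every $i\ne j$, the active vectors $u$ in $G_i\cap G_j$ are linearly independent. A collection of $A$ uniform vectors is dependent with probability at most $2^{A-d}$. Therefore
$$\mathbb Q(\mathcal E_j^c)\le W2^{-d}(1+\varepsilon)^{Kn/16}\le We^{-\zeta}\le1/16$$
when $Kn/n_0$ is large.

Condition on $\theta_j$ and on all the values $u$ and $y$. On $\mathcal E_j$, the coordinates $s_i$ with $i\neq j$ in the sources of $G_j$ are independent fair bits. So on $\mathcal E_j$, the $\mathbb Q$-law of $\theta_j$ and the data in $G_j$ agrees with their law in problem $(j,\theta_j)$ with $\theta_j$ uniform.

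In that problem, the adversary reads the data in $G_j$. On $\mathcal E_j$, it draws the other $\theta_i$ and the other sources from their conditional law under $\mathbb Q$. Otherwise it uses fixed values. For every $j$, the joint law of all the $\theta_i$ and all auxiliary data is then within total variation $1/16$ of $\mathbb Q$.

**The lower bound.** Let $j$ be uniform, and reveal $\theta_1,\dots,\theta_W$ to the estimator. Under $\mathbb Q$, only the active primary labels carry information about $j$. They carry at most $n_0\varepsilon\log2$ nats. By Fano's inequality, any guess of $j$ is wrong with probability at least
$$1-\frac{\log2}2-\frac{\log2}{\log W}>\frac18.$$
Under the actual laws, this probability is at least $1/16$. Guess the index of the function $g_{i,\theta_i}$ nearest to the estimator. A wrong guess implies squared error at least $\varepsilon/8$, so some problem has risk at least $\varepsilon/128$. ∎

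### A.7 Proof of Proposition 1

Let all covariates be uniform on $[\Lambda]$, and let the values of $g$ be independent fair bits. Mark each source independently with probability $p$. Marked sources use the labels $g(x)$, and the others use independent fair labels. When there are at least $K$ marks, let $G$ be the first $K$ marked sources.

The learner returns $g$ if its input contains at least $Kn/2$ distinct covariates and all its labels are correct. Otherwise it returns the constant $1/2$.

As $\Lambda\to\infty$, all observed covariates are distinct with probability tending to one, so $R_G\to0$. On that event, the observed labels are fair bits independent of the marks.

Consider a call chosen from the data alone. Suppose it contains $a_m$ distinct covariates from source $m$, and $a_*$ distinct covariates that were never observed. Given the data, the probability that all its labels are correct is at most
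$$2^{-a_*}\prod_m\big(p+(1-p)2^{-a_m}\big)\le\gamma^{(a_*+\sum_ma_m)/n}.$$
This uses $\gamma\ge2^{-n}$ and the concavity of $z\mapsto z^{a_m/n}$. To return $g$, a call needs $a_*+\sum_ma_m\ge Kn/2-n_0\ge Kn/4$. It therefore returns $g$ with probability at most $\gamma^{K/4}$.

Compare the procedure, clipped to $[0,1]$, with the run in which every call returns $1/2$. By a union bound, the two runs differ with probability at most $1/16+o(1)$. The second run knows nothing about $g$ at unobserved points, so its average risk is at least $1/4-o(1)$.

There are fewer than $K$ marks with probability at most $e^{-K/4}$. Some choice of $g$ and of at least $K$ marks thus gives risk at least
$$\frac14-\frac1{16}-e^{-K/4}-o(1),$$
which exceeds $1/8$ for large $\Lambda$. ∎
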